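# Deepest Cuts for Benders Decomposition: A Characterization of Finite Convergence and Tight Iteration Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benders Decomposition (BD) usually has many cuts to choose from, and a common rule is to maximize the violation subject to a normalization. Hosseini and Turner proved that the resulting algorithm is finite when the normalization function is convex and piecewise linear. For norms, finiteness goes back to Boyd's work on Fenchel cuts. In this paper, we determine exactly which continuous normalization functions, convex or not, guarantee finite convergence. Provided that the separation problem is well posed, the necessary and sufficient condition is that the convex envelope of the function's positive part is Lipschitz and that the rays left untruncated by the normalization generate a polyhedral cone. For norms, we also count the cuts. We give an exact formula for the longest sequence of deepest cuts on any epigraph. With $n$ master variables and an epigraph described by $N$ inequalities, we show that the worst-case number of iterations is $(\Theta(N/n))^{\lceil n/2\rceil}$ for every norm, with absolute constants. The lower bound holds under every tie-breaking rule, on instances that classical BD solves with at most $N$ cuts.

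## 1. Introduction

The method of Benders (1962) solves a Mixed-Integer Linear Programming (MILP) problem by alternating between two steps. A master problem proposes values for the complicating variables, and a linear subproblem either accepts them or returns a cut. The classical method is finite because its cuts come from a finite list of extreme points and rays.

Much effort has gone into choosing better cuts. Magnanti and Wong (1981) proposed Pareto-optimal cuts. Fischetti et al. (2010) placed optimality and feasibility cuts in a single cone and truncated it by a linear normalization. Conforti and Wolsey (2019) and Brandenberg and Stursberg (2021) studied normalizations that yield facets, and Bansal and Küçükyavuz (2026) applied normalization to mixed-integer subproblems. Hosseini and Turner (2025) introduced *deepest Benders cuts*, which normalize the cut coefficients by an $\ell_p$-norm. They proved a duality between separation and projection, and they formulated a distance-based BD algorithm for a general positively homogeneous normalization function $h$.

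With a general $h$, the cuts no longer come from a finite list. The convergence theorem of Hosseini and Turner (2025, Theorem 3) states that their algorithm is finite if $h$ is convex and piecewise linear. Its proof bounds the number of iterations by the number of extreme points and rays of the truncated cone. For other functions, including the Euclidean norm, they suggest adding classical cuts as a safeguard. In the setting of Fenchel cuts for polytopes, Boyd (1995) had already shown that normalizing the cut coefficients by any norm gives finite convergence; see also Lamothe et al. (2023, Section 4.1 and Appendix A). We therefore claim no novelty for finiteness under norms. These results give sufficient conditions. We know of no necessary and sufficient condition, and of no matching upper and lower bounds on the number of deepest cuts.

We go beyond these studies in three ways.

1. We compute the exact length of the longest sequence of deepest cuts, for every norm and every epigraph (Theorem 1).
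2. We determine the worst-case number of iterations for every norm, up to an absolute constant in the base of the exponential (Theorem 2).
3. We replace the hypothesis of the convergence theorem by a necessary and sufficient one (Theorem 3).

Sections 1.1 and 1.2 describe the algorithm. Section 2 counts deepest cuts, Section 3 treats general normalization functions, and Section 4 concludes. All proofs are in Appendix A.

### 1.1. The Distance-Based Benders Algorithm

Consider the problem

$$[\text{OP}]\qquad \min\{c^\top x+f^\top y:\ Ax+By\ge b,\ x\ge 0,\ y\in Y\},$$

where $x\in\mathbb R^{n'}$ and $b\in\mathbb R^m$. We allow any $Y\subseteq\mathbb R^n$, although all of our lower bounds for the algorithm use $Y\subset\mathbb Z^n$. Write $z=(y,\eta)$. Let $Q(y)$ be the optimal value of OP with $y$ fixed. Its epigraph is the polyhedron

$$\mathcal E=\{(y,\eta):\ \exists x\ge0 \text{ with } Ax+By\ge b,\ \eta\ge c^\top x+f^\top y\}.$$

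Define the dual cone and the residual by

$$\Pi=\{\xi=(\pi,\pi_0)\in\mathbb R^{m+1}_+:\ A^\top\pi\le\pi_0c\},\qquad r(z)=(b-By,\ f^\top y-\eta).$$

Each $\xi\in\Pi$ gives the Benders cut $\langle\xi,r(z)\rangle\le0$. For a cone $C$, let $C^\circ=\{r:\langle r,\xi\rangle\le0\ \forall\xi\in C\}$. By Farkas' lemma, $z\in\mathcal E$ if and only if $r(z)\in\Pi^\circ$.

A *normalization function* is a continuous, positively homogeneous function $h:\Pi\to\mathbb R$. It defines the normalized separation problem

$$[\text{NSP}]\qquad d_h(r)=\sup\{\langle r,\xi\rangle:\ \xi\in\Pi_h\},\qquad \Pi_h=\{\xi\in\Pi:\ h(\xi)\le1\}.$$

Every point of $\Pi$ has a positive multiple in $\Pi_h$. Hence $d_h(r(z))=0$ for $z\in\mathcal E$, and $d_h(r(z))>0$ otherwise.

The rays that the normalization does not truncate generate the cone

$$Z_h=\operatorname{conv}\{\xi\in\Pi:\ h(\xi)\le0\}.$$

This cone is closed and pointed, and $h\le 0$ on its extreme rays. If $r\notin Z_h^\circ$, then NSP is unbounded along one of these rays. A *certificate* at $z\notin\mathcal E$ is

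- any optimal solution of NSP for $r(z)$, if $r(z)\in Z_h^\circ$;
- a generator $\xi$ of any extreme ray of $Z_h$ with $\langle r(z),\xi\rangle>0$, otherwise.

**Definition 1 (Well-posed normalization).** The function $h$ is *well posed* if NSP has an optimal solution for every $r\in Z_h^\circ$.

This says only that the separation step can be carried out for every residual. To keep the first master problem bounded, we start from a lower bound $\underline\eta$ on the optimal value of OP.

> **Algorithm 1** (Distance-based BD; Hosseini and Turner 2025)
>
> 1. Minimize $\eta$ subject to $y\in Y$, $\eta\ge\underline\eta$ and the cuts found so far. If this problem is infeasible, stop: OP is infeasible. Otherwise let $\hat z$ be an optimal solution.
> 2. If $d_h(r(\hat z))=0$, stop: $\hat z$ is optimal.
> 3. Add the cut given by a certificate at $\hat z$, and return to Step 1.

As usual, we assume that every feasible master problem attains its minimum. A *run* is an execution of Algorithm 1 with ties in Steps 1 and 3 broken in any way.

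### 1.2. Cut Sequences

Our upper bounds use only one property of the master problem.

**Definition 2 (Cut sequence).** A *cut sequence* is a sequence of pairs $(z^t,\xi^t)$ in which $z^t\notin\mathcal E$, the vector $\xi^t$ is a certificate at $z^t$, and $\langle\xi^s,r(z^t)\rangle\le0$ for all $s<t$.

Every run produces a cut sequence. So does a branch-and-Benders-cut implementation, provided that each separated point, fractional or integer, satisfies all earlier cuts.

## 2. Counting Deepest Benders Cuts

In this section $\mathcal E\ne\emptyset$, and $\|\cdot\|$ is an arbitrary norm on $\mathbb R^{n+1}$ with dual norm $\|\cdot\|_*$. The cut given by $\xi$ reads $\alpha(\xi)^\top z\le-\pi^\top b$, where $\alpha(\xi)=(\pi_0f-B^\top\pi,\,-\pi_0)$. A *deepest cut* is the cut given by a certificate for $h(\xi)=\|\alpha(\xi)\|$.

### 2.1. Separation and Projection

We start from the description of a single deepest cut. It is an instance of minimum-norm duality (Luenberger 1969). For $\ell_p$-norms it is essentially Theorem 1 and Proposition 2 of Hosseini and Turner (2025).

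**Proposition 1.** *Let $\hat z\notin\mathcal E$, let $\tilde z$ be a point of $\mathcal E$ nearest to $\hat z$ in $\|\cdot\|_*$, and let $\delta=\|\hat z-\tilde z\|_*$. Then NSP attains the value $\delta$. The deepest cuts at $\hat z$ are exactly the inequalities $\alpha^\top(z-\tilde z)\le0$ that are valid for $\mathcal E$ and satisfy $\|\alpha\|=1$ and $\alpha^\top(\hat z-\tilde z)=\delta$.*

### 2.2. The Longest Cut Sequence

We now pass from one cut to a whole sequence. Faces are always nonempty, $\mathcal E$ counts as a face of itself, and $\operatorname{codim}F=n+1-\dim F$.

**Definition 3 (Capacity of a face).** For a face $F$ of $\mathcal E$, let $\mathcal N(F)$ be the set of vectors $\alpha$ with $\|\alpha\|=1$ whose set of maximizers over $\mathcal E$ is exactly $F$. The *capacity* $\nu(F)$ is the supremum of the lengths of lists $(\alpha^1,u^1),(\alpha^2,u^2),\dots$ such that

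$$\alpha^i\in\mathcal N(F),\qquad \|u^i\|_*=\langle\alpha^i,u^i\rangle=1,\qquad \langle\alpha^i,u^j\rangle\le0\quad\text{for } i<j. \tag{1}$$

The capacity depends only on the norm and on the normal cone of $F$.

**Theorem 1.** *For every norm, the maximum length of a cut sequence is exactly $\sum_F\nu(F)$, where $F$ ranges over the faces of $\mathcal E$. Moreover:*

*(a) $\nu(F)\le3^{\operatorname{codim}F}$ for every face, and $\nu(F)\ge1$ for every proper face.*

*(b) If the norm is Euclidean and $\mathcal E$ is full-dimensional, then $\nu(F)\le\operatorname{codim}F$.*

The upper bound groups the cuts by the face they touch and shows that the cuts in one group are far apart. As far as we know, this idea originates in the finiteness proof of Boyd (1995). Theorem 1 turns it into an exact count.

**The bound is independent of the data.** The number of cuts is at most $3^{n+1}$ times the number of faces of $\mathcal E$, whatever the norm, the coefficients and $Y$. Since $\mathcal E$ is a projection of a polyhedron with $m+n'+1$ inequalities, it has at most $2^{m+n'+1}$ faces.

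**The Euclidean bound is attained.** Let $Q(y)=\max_{1\le i\le n+1}a_i^\top y$, where the $a_i$ are the vertices of a regular simplex centered at the origin, scaled so that $a_i^\top a_j<-1$ for $i\ne j$. Then $\mathcal E$ is a simplicial cone whose facet normals $(a_i,-1)$ have pairwise negative inner products. A face $F$ of codimension $k$ lies in $k$ facets. Perturbing their unit normals slightly into $\mathcal N(F)$ and taking $u^i=\alpha^i$ gives $\nu(F)=k$. Thus an epigraph with $n+1$ facets has a longest cut sequence of length exactly

$$\sum_k k\binom{n+1}{k}=(n+1)2^n.$$

### 2.3. Worst-Case Number of Iterations

The sequences that attain Theorem 1 use freely chosen points, whereas Algorithm 1 separates only optimal master solutions. A small example shows that this restriction does not prevent exponential behavior.

**Proposition 2.** *Let $Y=\{0,1\}^n$, $Q(y)=\max_i|2y_i-1|$, $\underline\eta=0$ and $1<p<\infty$. With $\ell_p$-deepest cuts, every run of Algorithm 1 adds exactly $2^n$ cuts. Classical BD with extreme dual solutions adds at most $n+1$.*

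Here each deepest cut is the average of $n$ facet inequalities and is tight at a single binary point, like the integer L-shaped cuts of Laporte and Louveaux (1993). Such averaging can be forced for every norm, and this leads to the right order of growth.

**Theorem 2.** *Let $n\ge2$, $K=\lceil n/2\rceil$ and $N\ge K$. Fix any norm on $\mathbb R^{n+1}$.*

*(a) If $\mathcal E$ is described by at most $N$ linear inequalities, then every cut sequence has length at most $12\,(98N/K)^K$.*

*(b) There is an instance, with a finite set $Y\subset\mathbb Z^n$ and with $Q$ the maximum of at most $N$ rational affine functions, on which every run of Algorithm 1 adds at least $\lfloor N/K\rfloor^K$ cuts.*

For fixed $n$, the worst case is therefore $\Theta(N^{\lceil n/2\rceil})$. The instances in (b) have complete recourse, and classical BD with extreme dual solutions solves them with at most $N$ cuts.

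**Remark 1.** The instance in (b) depends on the norm only through an integer $\kappa$ such that $\|\cdot\|_\infty\le\|\cdot\|\le\kappa\|\cdot\|_\infty$ after rescaling. Its coefficients have encoding length polynomial in $N$ and $\log\kappa$. With $\kappa=n+1$, a single instance serves all $p\in[1,\infty]$. In particular, (b) applies to $\ell_1$- and $\ell_\infty$-deepest cuts, even when these are extreme solutions of NSP.

## 3. General Normalization Functions

We now let $h$ be any well-posed normalization function. It need not be convex, it may vanish or be negative on part of $\Pi$, and it need not be a function of the cut coefficients. The epigraph may be empty.

### 3.1. Convexity Is Not Enough

Piecewise linearity cannot simply be deleted from the convergence theorem of Hosseini and Turner (2025), even when $Y$ is a single point.

**Proposition 3.** *Consider $\min\{x: x+y\ge1,\ x\ge0,\ y\in\{0\}\}$ with $\underline\eta=0$, so that $\Pi=\{0\le\pi\le\pi_0\}$. The normalization function*

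$$h(\pi,\pi_0)=\pi_0-\sqrt{\pi(\pi_0-\pi)}$$

*is convex, well posed and positive on $\Pi\setminus\{0\}$. No run of Algorithm 1 terminates.*

The cause is the infinite slope of $h$ at the boundary of $\Pi$. It keeps every certificate away from the one ray that would prove optimality.

### 3.2. A Characterization of Finite Convergence

Let $h^+=\max\{h,0\}$. By homogeneity,

$$D_h:=\{r:\ d_h(r)\le1\}=\{r:\ \langle r,\xi\rangle\le h^+(\xi)\ \ \forall\xi\in\Pi\}. \tag{2}$$

**Definition 4 (Envelope).** The *envelope* of $h$ is the function $\bar h(\xi)=\sup_{r\in D_h}\langle r,\xi\rangle$ on $\Pi$.

This is the closed convex envelope of $h^+$. If $h$ is convex, then $\bar h=h^+$.

**Theorem 3.** *Fix $A$ and $c$, and let $h$ be a well-posed normalization function on $\Pi$.*

*(a) Suppose that $Z_h$ is polyhedral and $\bar h$ is Lipschitz on $\Pi$. Then every cut sequence is finite, for all $B$, $b$ and $f$. Hence, for every $Y$, every run of Algorithm 1 finds an optimal solution or proves infeasibility after finitely many iterations. The same holds if $h$, in place of $\bar h$, is Lipschitz.*

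*(b) Suppose that $Z_h$ is not polyhedral or $\bar h$ is not Lipschitz on $\Pi$. Then there are $B$, $b$, $f$, a set $Y\subset\mathbb Z^{m+1}$ and a valid bound $\underline\eta$ for which no run of Algorithm 1 terminates.*

Thus tie-breaking plays no role. Either all runs on all instances are finite, or there is a pure integer instance on which all runs are infinite.

**Corollary 1.** *In each of the following cases, $h$ is well posed and every cut sequence is finite:*

*(i) $h$ is convex and piecewise linear.*

*(ii) $h(\xi)=g(T\xi)$, where $T$ is a matrix and $g$ is Lipschitz, positively homogeneous and positive at the nonzero points of $T\Pi$.*

Case (i) recovers the convergence theorem of Hosseini and Turner (2025), and it does not require optimal solutions of NSP to be extreme points. Case (ii) contains norms of the cut coefficients, norms of the multipliers, and maxima of blockwise norms. It also contains every Lipschitz projective normalization function in their sense, convex or not.

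**Remark 2.** Theorem 3 characterizes the guarantee over all instances with a given pair $(\Pi,h)$. In (b), $h$ is held fixed as a function on $\Pi$, and the set $Y$ is infinite. A function that fails the condition may still terminate on particular instances.

## 4. Conclusions

We characterized the well-posed normalization functions that make distance-based BD finitely convergent. Neither convexity nor piecewise linearity is needed. The only obstructions are an envelope with unbounded slope and a nonpolyhedral cone of untruncated rays.

For norms, we found that the number of deepest cuts is governed by the faces of the epigraph of all dimensions, and that the worst-case number of iterations is $(\Theta(N/n))^{\lceil n/2\rceil}$ whichever norm is used. Adding classical cuts alongside deepest cuts is therefore unnecessary for termination, but it can save exponentially many iterations. These are worst-case statements, and they are compatible with the good computational performance reported by Hosseini and Turner (2025).

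## Appendix A. Proofs of Statements

We write $[k]=\{1,\dots,k\}$ and use two classical results.

*Hoffman's bound* (Hoffman 1952). For every matrix $P$ there is a constant $C$ with the following property. Whenever $\{x:Px\le p\}$ is nonempty, the Euclidean distance from any $x$ to this set is at most $C\|(Px-p)^+\|_\infty$.

*The Upper Bound Theorem* (McMullen 1970). A polytope of dimension $d\ge1$ with $N'$ facets has, in each dimension, no more faces than the polar of the cyclic $d$-polytope with $N'$ vertices. That polar is simple, and its number of vertices is

$$\binom{N'-\lceil d/2\rceil}{\lfloor d/2\rfloor}+\binom{N'-1-\lfloor d/2\rfloor}{\lceil d/2\rceil-1}. \tag{3}$$

### A.1. Proof of Proposition 1

Let $\alpha^\top z\le\beta$ be a Benders cut with $\|\alpha\|\le1$. Since $\tilde z$ satisfies it, its violation obeys

$$\alpha^\top\hat z-\beta\le\alpha^\top(\hat z-\tilde z)\le\delta.$$

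Equality holds throughout exactly when the cut has the stated form. Separating $\mathcal E$ from the open $\|\cdot\|_*$-ball of radius $\delta$ around $\hat z$ shows that an inequality of that form exists.

It remains to show that each such inequality is a Benders cut. Apply LP duality to the maximization of $\alpha^\top z$ over the system defining $\mathcal E$. This gives $\xi\in\Pi$ with $\alpha(\xi)=\alpha$ and $-\pi^\top b=\alpha^\top\tilde z$, as required. ∎

### A.2. Proof of Theorem 1

*Part (a).* Let $V$ be the linear space parallel to $F$. Every $\alpha\in\mathcal N(F)$ vanishes on $V$. Give $\mathbb R^{n+1}/V$ the quotient norm induced by $\|\cdot\|_*$, and take a list satisfying (1).

The images of the $u^i$ have norm at most $1$. For $i<j$, their distance is at least $\langle\alpha^i,u^i-u^j\rangle\ge1$. The open balls of radius $1/2$ around these images are therefore disjoint, and they lie in the ball of radius $3/2$. Comparing volumes gives $\nu(F)\le3^{\operatorname{codim}F}$.

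A proper face is exposed by some $\alpha$ with $\|\alpha\|=1$, and there is a vector $u$ with $\|u\|_*=\langle\alpha,u\rangle=1$. Hence $\nu(F)\ge1$.

*Part (b).* For the Euclidean norm, (1) forces $u^i=\alpha^i$, so the $\alpha^i$ have pairwise nonpositive inner products. Take $p\in F$ and an interior point $z^0$ of $\mathcal E$. Then $\langle\alpha^i,p-z^0\rangle>0$ for all $i$.

A linear relation among the $\alpha^i$ can be written as

$$w=\sum_{i\in I}\lambda_i\alpha^i=\sum_{i\in J}\lambda_i\alpha^i,$$

with disjoint sets $I,J$ and positive coefficients. Then $\|w\|_2^2\le0$, so $w=0$. Pairing with $p-z^0$ gives $I=J=\emptyset$. Thus the $\alpha^i$ are linearly independent vectors of $V^\perp$, which proves (b).

*No cut sequence is longer than $\sum_F\nu(F)$.* Let $\tilde z^t$ be a point of $\mathcal E$ nearest to $z^t$, at distance $\delta_t$, and put $u^t=(z^t-\tilde z^t)/\delta_t$. By Proposition 1, the $t$-th cut is $\langle\alpha^t,z-\tilde z^t\rangle\le0$, with

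$$\|\alpha^t\|=\|u^t\|_*=\langle\alpha^t,u^t\rangle=1.$$

Let $F_t$ be the set of maximizers of $\alpha^t$ over $\mathcal E$. It contains $\tilde z^t$. If $s<t$ and $F_s=F_t$, then $\langle\alpha^s,\tilde z^s\rangle=\langle\alpha^s,\tilde z^t\rangle$. Since $z^t$ satisfies the $s$-th cut,

$$0\ge\langle\alpha^s,z^t-\tilde z^s\rangle=\delta_t\langle\alpha^s,u^t\rangle.$$

So the pairs $(\alpha^t,u^t)$ with $F_t=F$ satisfy (1), and there are at most $\nu(F)$ of them.

*Some cut sequence has this length.* Process the faces in order of nondecreasing dimension. For a face $F$, take a list of length $\nu(F)$ satisfying (1) and a point $p$ in the relative interior of $F$. Append the points $p+\varepsilon u^i$, in order, with the cuts $\langle\alpha^i,z-p\rangle\le0$.

The $i$-th of these inequalities is valid for $\mathcal E$, and $p+\varepsilon u^i$ violates it by $\varepsilon$. Hence this point is at distance exactly $\varepsilon$ from $\mathcal E$, and $p$ is a nearest point. By Proposition 1, the inequality is a deepest cut. By (1), the later points for $F$ satisfy it.

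Now consider a cut belonging to an earlier face $F'$. A face that contains $p$ contains $F$. Since $F'\ne F$ and $\dim F'\le\dim F$, we have $p\notin F'$, so $p$ satisfies that cut strictly. For small enough $\varepsilon>0$, all the points $p+\varepsilon u^i$ satisfy all the finitely many cuts of earlier faces. ∎

### A.3. Proof of Proposition 2

Here and in Section A.4, a function $Q=\max_lq_l$ with affine pieces $q_l$ is written in the form OP as

$$\min\{x_1-x_2:\ x_1-x_2\ge q_l(y)\ \forall l,\ x\ge0,\ y\in Y\}.$$

Then $\Pi=\{(\pi,\pi_0)\ge0:\sum_l\pi_l=\pi_0\}$. The nontrivial cuts are $\eta\ge q_\lambda(y):=\sum_l\lambda_lq_l(y)$, where $\lambda$ is a probability vector. A deepest cut at $(\hat y,\hat\eta)$ maximizes

$$\frac{q_\lambda(\hat y)-\hat\eta}{\|(\nabla q_\lambda,-1)\|}. \tag{4}$$

The extreme solutions of the classical dual subproblem give the single pieces.

In the present instance, the cuts are $\eta\ge a^\top(2y-\mathbf 1)$ with $\|a\|_1\le1$, and $Q=1$ on $Y$. Let $(\hat y,\hat\eta)$ be a separated point, so that $0\le\hat\eta<1$. Put $v=2\hat y-\mathbf 1$.

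A violated cut has $s:=a^\top v\in(\hat\eta,1]$. For given $s$, Hölder's inequality shows that $\|a\|_p$ is minimized only by $a=sv/n$. For this $a$, the depth (4) equals

$$\frac{1-\hat\eta/s}{(s^{-p}+2^pn^{1-p})^{1/p}},$$

which is strictly increasing in $s$. The unique deepest cut thus has $a=v/n$. On $Y$ it reads $\eta\ge1-\frac2n\|y-\hat y\|_1$.

This cut raises the bound to $1$ at $\hat y$ and at no other point of $Y$. The algorithm stops exactly when the master value is $1$, so each point of $Y$ is separated exactly once.

Classical BD adds a new piece $\pm(2y_i-1)$ at each iteration. Any $n+1$ distinct pieces include both pieces of some coordinate, and then the master value is $1$. ∎

### A.4. Proof of Theorem 2

*Part (a).* Restrict $\mathcal E$ to its affine hull and factor out its lineality space. This gives a pointed polyhedron of dimension $d\le n+1$, with at most $N$ facets and the same number of faces. If it is unbounded, intersect it with a half-space that makes it bounded and contains all its vertices in the interior. The result is a polytope with $N'\le N+1$ facets and at least as many faces.

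Suppose that $d\ge1$. Since $\lfloor d/2\rfloor\le K$, each term of (3) is at most $\sum_{i\le K}\binom Ni\le(eN/K)^K$. Each vertex of a simple $d$-polytope lies in $2^d$ faces. So $\mathcal E$ has at most $2^{n+2}(eN/K)^K$ faces, and this is also true for $d=0$. By Theorem 1 and $n\le2K$, a cut sequence has length at most

$$3^{n+1}2^{n+2}(eN/K)^K\le12\,(36eN/K)^K\le12\,(98N/K)^K.$$

*Part (b).* Rescaling the norm does not change the deepest cuts. So assume $\|\cdot\|_\infty\le\|\cdot\|\le\kappa\|\cdot\|_\infty$ for a positive integer $\kappa$. Put $k=\lfloor n/2\rfloor$ and $R=\lfloor N/K\rfloor$. Our instances have $Q=0$ on $Y$ and $\underline\eta=-1$. Every separated point is then of the form $(\hat y,-\gamma)$ with $\hat y\in Y$ and $0<\gamma\le1$.

**Step 1: deepest cuts have small coefficients.** Let $\omega(\lambda)=\max\{1,\|\nabla q_\lambda\|_\infty\}$. Let $\lambda$ be deepest at $(\hat y,-\gamma)$, and let $\lambda'$ be any probability vector. The depth (4) of $\lambda$ is at most $\gamma/\omega(\lambda)$. If $q_{\lambda'}(\hat y)\ge-\gamma/2$, then the depth of $\lambda'$ is at least $\gamma/(2\kappa\,\omega(\lambda'))$. Hence

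$$q_{\lambda'}(\hat y)\ge-\gamma/2\quad\Longrightarrow\quad\omega(\lambda)\le2\kappa\,\omega(\lambda'). \tag{5}$$

**Step 2: a gadget in $2k$ variables.** The variables are $u_1,\dots,u_k$, $s$ and $w_1,\dots,w_{k-1}$. We abbreviate $w_k=-\sum_{i<k}w_i$. For a positive integer $M$, define

$$g_{ij}=2ju_i-kMj^2-s-Mw_i\qquad(i\in[k],\ j\in[R]).$$

For $a\in[R]^k$, let $y(a)$ be the integer point with

$$u_i=kMa_i,\qquad s=M\sum_la_l^2,\qquad w_i=ka_i^2-\sum_la_l^2.$$

The last formula also holds for $i=k$. Substitution gives

$$g_{ij}(y(a))=-kM(j-a_i)^2. \tag{6}$$

The average $\bar g_a=\frac1k\sum_ig_{i,a_i}$ vanishes at $y(a)$ and does not involve $w$. It satisfies $\|\nabla\bar g_a\|_\infty\le2R$. For weights $\lambda_{ij}$, write $\Lambda_i=\sum_j\lambda_{ij}$.

**Step 3: even $n$.** Here $K=k$. Take $M=16\kappa Rk$, $Q=\max_{i,j}g_{ij}$ and $Y=\{y(a):a\in[R]^k\}$. There are $kR\le N$ pieces, and $Q=0$ on $Y$ by (6).

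Comparing with $\bar g_a$ in (5) shows that every cut added has $\omega(\lambda)\le4\kappa R$. The coefficient of $w_i$ in $q_\lambda$ is $-M(\Lambda_i-\Lambda_k)$. So any two of the $\Lambda_i$ differ by at most $1/(2k)$. Since they sum to $1$, all of them are positive.

By (6), $q_\lambda(y(a))=0$ requires $\lambda_{ij}=0$ for all $j\ne a_i$. As every $\Lambda_i$ is positive, this holds for at most one $a$. The algorithm stops only when the master value is $0$. This requires, for each $a$, a cut with $q_\lambda(y(a))=0$. Hence at least $R^k$ cuts are added.

**Step 4: odd $n$.** Here $K=k+1$. Add one more variable $v$, and set

$$\beta=24\kappa R,\qquad S=\beta^{R+1},\qquad M=kS,\qquad\gamma_j=2\cdot4^{-j}.$$

Let $Q$ be the maximum of the $(k+1)R\le N$ pieces

$$q_{ij}=S(g_{ij}-Mv),\qquad q_{0j}=M\beta^jv-4^{-j}\qquad(i\in[k],\ j\in[R]).$$

Extend each $y(a)$ by $v=0$, and let $Y$ be the set of these points. All pieces are nonpositive on $Y$, and $Q=0$ on $Y$.

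*Claim.* Let $j\in[R]$ and $\gamma_j\le\gamma\le1$, and let $\lambda$ be deepest at $(y(a),-\gamma)$. Then $q_\lambda(y(a))\le-\gamma_{j+1}$, and $q_\lambda(y(a'))<-1$ for every $a'\ne a$.

To prove the claim, put $\theta_j=\beta^j/(S+\beta^j)$ and compare with

$$q_{\lambda'}=\theta_jS(\bar g_a-Mv)+(1-\theta_j)q_{0j}.$$

Its coefficients of $v$ and $w$ vanish, and $\theta_jS\le\beta^j$. So $\omega(\lambda')\le2R\beta^j$. Its value at $y(a)$ is at least $-4^{-j}\ge-\gamma/2$. By (5),

$$\omega(\lambda)\le4\kappa R\beta^j=\beta^{j+1}/6\le S/6.$$

Let $\theta=\sum_{i=1}^k\Lambda_i$, so that $\sum_l\lambda_{0l}=1-\theta$. Reading off the coefficients of $s$, $v$ and $w_i$ in $q_\lambda$ gives

$$S\theta\le\frac{\beta^{j+1}}6,\qquad\Big|\sum_l\lambda_{0l}\beta^l-S\theta\Big|\le\frac1{6k},\qquad S|\Lambda_i-\Lambda_k|\le\frac1{6k}. \tag{7}$$

The first inequality gives $\theta\le1/6$. The first two give $\sum_l\lambda_{0l}\beta^l\le\beta^{j+1}/3$, so $\sum_{l>j}\lambda_{0l}\le1/3$. Therefore $\sum_{l\le j}\lambda_{0l}\ge1/2$, and

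$$q_\lambda(y(a))\le-4^{-j}/2=-\gamma_{j+1}.$$

The second inequality in (7) also gives $S\theta\ge(1-\theta)\beta-1/6\ge3$. The third then gives $S\Lambda_i\ge S\theta/k-1/(3k)\ge2/k$ for all $i\in[k]$.

Let $a'\ne a$, and choose $i$ with $a_i'\ne a_i$. By (6), $q_{il}(y(a))+q_{il}(y(a'))\le-SkM$ for every $l$. Since all pieces are nonpositive on $Y$,

$$q_\lambda(y(a))+q_\lambda(y(a'))\le-\Lambda_iSkM\le-2.$$

The cut is violated at $(y(a),-\gamma)$, so $q_\lambda(y(a))>-1$. Hence $q_\lambda(y(a'))<-1$, which proves the claim.

We finish by induction on the number of cuts, with the following invariant: if $y(a)$ has been separated $j<R$ times, then $(y(a),-\gamma_{j+1})$ is feasible for the master problem. This holds initially, because $\gamma_1=1/2$.

Suppose that it holds and that fewer than $R^{k+1}$ cuts have been added. Some point has been separated fewer than $R$ times, so the master value is at most $-\gamma_R<0$. The algorithm therefore separates some point $(y(a),-\gamma)$ with $\gamma\ge\gamma_R$. By the claim with index $R$, the new cut is weaker than $\eta\ge-1$ at all other points of $Y$.

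If $y(a)$ had been separated $j<R$ times before, then $\gamma\ge\gamma_{j+1}$ by the invariant. The claim with index $j+1$ shows that $(y(a),-\gamma_{j+2})$ satisfies the new cut. It satisfies the old cuts because $-\gamma_{j+2}>-\gamma_{j+1}$. The invariant is preserved, so at least $R^{k+1}$ cuts are added. ∎

### A.5. Proof of Proposition 3

The geometric mean is concave, so $h$ is convex. Also $h\ge\pi_0/2$, so $\Pi_h$ is compact and $h$ is well posed.

With $s=\pi/\pi_0\in[0,1]$, the cuts are $\eta\ge s(1-y)$. At a point $(0,\hat\eta)$ with $\hat\eta<1$, a certificate maximizes

$$\frac{s-\hat\eta}{1-\sqrt{s(1-s)}}.$$

The value at $s=1-\varepsilon$ exceeds the value at $s=1$ whenever $(1-\hat\eta)\sqrt{\varepsilon(1-\varepsilon)}>\varepsilon$. This holds for all small $\varepsilon>0$. So every cut added has $s<1$, and the master value stays below the optimal value $1$ forever. ∎

### A.6. Proof of Theorem 3

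Write $Z=Z_h$, $D=D_h$ and $d=d_h$. Norms and distances are Euclidean. The function $d$ is convex, positively homogeneous and lower semicontinuous. It is nondecreasing in each coordinate, because $\Pi\subseteq\mathbb R^{m+1}_+$. By well-posedness, it is finite exactly on $Z^\circ$.

**Part (a).** Let $\phi$ be $\bar h$ or $h^+$, whichever is assumed Lipschitz, and let $L$ be its Lipschitz constant. By (2), in both cases

$$\langle\rho,\xi\rangle\le\phi(\xi)\le h^+(\xi)\qquad(\rho\in D,\ \xi\in\Pi). \tag{8}$$

Suppose that there is an infinite cut sequence. No extreme ray of $Z$ is used twice, because later points satisfy its cut. After deleting finitely many terms, each $\xi^t$ is therefore an optimal solution of NSP, with $0<d(r(z^t))<\infty$. Put $\rho^t=r(z^t)/d(r(z^t))$. Then

$$\rho^t\in D\subseteq Z^\circ,\qquad\langle\rho^t,\xi^t\rangle=1,\qquad\langle\rho^t,\xi^s\rangle\le0\quad(s<t). \tag{9}$$

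These properties pass to subsequences. We may thus assume that all $\xi^t$ lie in the relative interior of one face $G$ of $\Pi$. Let $W$ be the linear span of $G$, and let $\sigma^t$ be the orthogonal projection of $\rho^t$ onto $W$.

*Step 1: the $\sigma^t$ are bounded.* For $w\in W$ and small $\varepsilon>0$, we have $\xi^t+\varepsilon w\in G$. By (8) and (9),

$$1+\varepsilon\langle\sigma^t,w\rangle=\langle\rho^t,\xi^t+\varepsilon w\rangle\le\phi(\xi^t)+L\varepsilon\|w\|\le1+L\varepsilon\|w\|.$$

Hence $\|\sigma^t\|\le L$. Pass to a subsequence with $\sigma^t\to\sigma$. Letting $t\to\infty$ in (9) gives

$$\langle\sigma,\xi^s\rangle\le0\qquad\text{for all } s. \tag{10}$$

*Step 2: the $\xi^t$ are bounded up to directions in $Z\cap G$.* The set $Z^\circ\cap[-1,1]^{m+1}$ is a polytope on which $d$ is finite and convex. So $d$ is bounded there by a constant $C_1$. For $\xi\in\Pi_h$,

$$\operatorname{dist}(\xi,Z)=\max\{\langle r,\xi\rangle:\ r\in Z^\circ,\ \|r\|\le1\}\le C_1.$$

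Since $\xi^t\in G$, Hoffman's bound shows that $\operatorname{dist}(\xi^t,Z\cap G)$ is bounded as well. Let $g_1,\dots,g_J$ generate the polyhedral cone $Z\cap G$. We can write

$$\xi^t=k^t+\sum_j\zeta_j^tg_j,\qquad\zeta_j^t\ge0,$$

with $k^t$ bounded. Pass to a subsequence along which each $\zeta_j^t$ either is bounded or tends to infinity. Absorb the bounded terms into $k^t$, and pass to a further subsequence with $k^t\to k$. All coefficients remaining in the sum now tend to infinity.

*Step 3: contradiction.* By (9),

$$1=\langle\sigma^t,k^t\rangle+\sum_j\zeta_j^t\langle\sigma^t,g_j\rangle.$$

Each $\langle\sigma^t,g_j\rangle=\langle\rho^t,g_j\rangle$ is nonpositive. It follows that $\langle\sigma^t,k^t\rangle\ge1$, so $\langle\sigma,k\rangle\ge1$.

Since $\langle\sigma^t,k^t\rangle$ is bounded, each term of the sum is bounded too. As $\zeta^t_j\to\infty$, this forces $\langle\sigma,g_j\rangle=0$ for each remaining $j$. Consequently

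$$\langle\sigma,\xi^s\rangle=\langle\sigma,k^s\rangle\to\langle\sigma,k\rangle\ge1,$$

which contradicts (10).

**Part (b).** Take $n=m+1$, $B=[-I\ \ 0]$, $b=0$, $f=(0,\dots,0,1)$ and $\underline\eta=0$. Then $r(y,0)=y$. We will choose $Y\subseteq\mathbb Z^{m+1}\setminus\Pi^\circ$. Then $(y,0)\notin\mathcal E$ for all $y\in Y$, so $\underline\eta=0$ is a valid bound. It suffices to arrange the following property.

> (P) For every finite set of certificates at points of $Y\times\{0\}$, some point of $Y\times\{0\}$ satisfies all of their cuts.

Indeed, (P) implies by induction that every master problem has optimal value $0$. All of its optimal solutions then lie in $Y\times\{0\}$, hence outside $\mathcal E$, and no run stops.

*Case 1: $Z$ is not polyhedral.* Let $Y=\mathbb Z^{m+1}\setminus Z^\circ$. All the certificates in (P) lie in $Z$. Finitely many of them generate a polyhedral cone $Z'\subsetneq Z$, so there is a vector $r\in(Z')^\circ\setminus Z^\circ$.

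Every $r'\le r$ lies in $(Z')^\circ$, and $Z^\circ$ is closed. Hence a rational $r'\le r$ close to $r$ also lies in $(Z')^\circ\setminus Z^\circ$. A positive multiple of $r'$ belongs to $Y$, which proves (P).

*Case 2: $Z$ is polyhedral and $\bar h$ is not Lipschitz.* Let $v_1,\dots,v_J$ generate $\Pi$. For $I\subseteq[J]$, define

$$\Pi^I=\operatorname{cone}\{v_j:j\in I\},\qquad d_I(r)=\sup\{\langle r,\xi\rangle:\xi\in\Pi_h\cap\Pi^I\}.$$

For $L>0$ and $r$ with $0<d(r)<\infty$, define

$$I_L(r)=\{j:\langle r,v_j\rangle\ge-L\,d(r)\}.$$

*Claim.* For every $L>0$ there is a rational $r$ with $0<d(r)<\infty$ and $d_{I_L(r)}(r)<d(r)$.

Suppose that the claim fails for some $L$. Take any $r\in D$, and let $I=\{j:\langle r,v_j\rangle>-2L\}$. Consider the following linear system in $r'$:

$$r'\in Z^\circ,\qquad\langle r',v_j\rangle=\langle r,v_j\rangle\quad(j\in I),\qquad\langle r,v_j\rangle\le\langle r',v_j\rangle\le-2L\quad(j\notin I). \tag{11}$$

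It has the solution $r$. By (2), the origin violates each constraint by at most $\max\{2L,\max_jh^+(v_j)\}$. Only finitely many coefficient matrices occur as $r$ varies. Hoffman's bound therefore gives a solution $r'$ with $\|r'\|\le C_2$, where $C_2$ does not depend on $r$.

We show that $r'\in D$. The function $d$ is finite, convex and lower semicontinuous on the segment $[r,r']$, so it is continuous there. If $d(r')>1$, then some point $r''$ of the segment has $1<d(r'')<2$. This point also solves (11).

Choose a rational $q\le r''$ close to $r''$. Lower semicontinuity and monotonicity give $1<d(q)<2$. For $j\notin I$,

$$\langle q,v_j\rangle\le\langle r'',v_j\rangle\le-2L<-L\,d(q),$$

so $I_L(q)\subseteq I$. Since the claim fails for $L$,

$$d(q)=d_{I_L(q)}(q)\le d_I(q)\le d_I(r'')=d_I(r)\le1.$$

This is a contradiction, so $r'\in D$.

By (11), $\langle r',\xi\rangle\ge\langle r,\xi\rangle$ for all $\xi\in\Pi$. Thus

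$$\bar h(\xi)=\sup\{\langle r',\xi\rangle:\ r'\in D,\ \|r'\|\le C_2\}\qquad(\xi\in\Pi).$$

This function is $C_2$-Lipschitz, contrary to the assumption of Case 2. The claim follows.

Apply the claim with $L=1,2,\dots$, and scale the resulting vectors to integer vectors $y^L$. Put $\rho^L=y^L/d(y^L)$. By (2), $\langle\rho^L,v_j\rangle\le h^+(v_j)$.

Pass to a subsequence along which, for each $j$, the numbers $\langle\rho^L,v_j\rangle$ either are bounded or tend to $-\infty$. Let $I^*$ be the set of indices of the first kind. After deleting finitely many terms, $I^*\subseteq I_L(y^L)$ for every remaining $L$. Let $Y$ be the set of the remaining vectors $y^L$. None of them lies in $\Pi^\circ$, because $d(y^L)>0$.

A certificate $\xi$ at $(y^L,0)$ is an optimal solution of NSP. Since $d_{I^*}(y^L)<d(y^L)$, it does not lie in $\Pi^{I^*}$. So a representation $\xi=\sum_j\lambda_jv_j$ with $\lambda\ge0$ has $\lambda_j>0$ for some $j\notin I^*$. It follows that $\langle\rho^{L'},\xi\rangle\to-\infty$ as $L'\to\infty$ along the subsequence.

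Hence, for any finite set of certificates, the point $(y^{L'},0)$ satisfies all of their cuts once $L'$ is large. This is (P). ∎

### A.7. Proof of Corollary 1

In both cases $h$ is Lipschitz. By Theorem 3(a), it suffices to check that $Z_h$ is polyhedral and that $h$ is well posed.

In case (i), $\Pi_h$ is a polyhedron with recession cone $Z_h$. So $Z_h$ is polyhedral, and NSP is a feasible and bounded LP for every $r\in Z_h^\circ$.

In case (ii), $Z_h=\Pi\cap\ker T$ is polyhedral. Let $r\in Z_h^\circ$. The cone

$$C=\{(T\xi,\langle r,\xi\rangle):\xi\in\Pi\}$$

is polyhedral, hence closed, and it does not contain $(0,1)$. Consider the set $\{(u,s)\in C:\ g(u)\le1,\ s\ge0\}$, which is nonempty and closed. On it, $u$ is bounded, because $g$ is continuous, homogeneous and positive away from the origin. Then $s$ is bounded as well, since otherwise $(0,1)\in C$. So $s$ attains its maximum on this set, and NSP has an optimal solution. ∎
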